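# A Short Proof of the Minimum Prediction Set Theorem for Weighted Sums in Winnow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao and Scott showed that Winnow's prediction can be certified from some of the ratios in a telescoping product for its weighted sum. Their main theorem says that, for exact ratios along a geometric sequence of learning rates, a smallest certificate can be taken to consist of the last ratios (for prediction 1) or the first ratios (for prediction 0). We give a shorter proof, which only inspects the signs of the terms of one sum and does not use Cauchy's inequality. The same argument shows that the certificates are correct. It also gives Tao and Scott's bound on their size, after a rounding that we show to be necessary.

**Keywords:** Winnow, Markov Chain Monte Carlo, Lehmer mean

## 1. Introduction

Tao and Scott (2004) studied how to stop early in the Markov chain Monte Carlo (MCMC) simulation of Winnow due to Chawla et al. (2004). That simulation writes a weighted sum as a product of ratios and runs one Markov chain per ratio. Since Winnow only compares the sum with a threshold, a subset of the ratios may decide the prediction. For exact ratios and geometrically spaced learning rates, Tao and Scott proved that their stopping conditions are correct (their Theorem 5) and that a smallest deciding subset lies at one end of the sequence (their Theorem 6). The second result determines the order in which their algorithm runs the chains, and we regard it as their main theorem. They then used it to bound the size of the subset (their Theorem 7).

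Each of their three theorems has its own computation. The first compares two sums with shifted exponents. The second rewrites a product of two weighted sums as a product of sums of squares and applies Cauchy's inequality. The third applies the second and then solves an inequality for the number of chains.

We replace these computations with one linear identity, evaluated at three points. This proves their Theorems 5 and 6 in full and without any outside result. The proof allows any geometric step and any valid bounds on the exponents. Their Theorem 7 is false as printed because its bounds are not rounded to nonnegative integers. We prove the rounded version in a few lines, without using their Theorem 6.

Section 2 reviews earlier work and the sources of our argument. Section 3 states and proves the main theorem. Section 4 treats the size bound, sampled ratios and the spacing of the learning rates, and Section 5 concludes.

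## 2. Related Work

### 2.1. Simulating Winnow with MCMC

Littlestone's (1988) Winnow can learn DNF formulas if it is given one input per term, but its weighted sum then has exponentially many summands. Chawla et al. (2004) estimated this sum by sampling. The stopping conditions, minimum prediction sets and the theorem that we reprove are due to Tao and Scott (2004). So is the last step of our proof, which selects the largest or smallest ratios once they are known to be ordered.

Theirs is the only earlier proof of the theorem known to us. Our numbering and comparisons refer to their 2004 report. We have not examined the text of the journal version (Tao and Scott, 2008).

### 2.2. Ratios of Power Sums

The ratios in question are Lehmer means, whose monotonicity is classical (Beckenbach, 1950; Bullen, 2003, p. 246). It is commonly derived from log-convexity of power sums, as in Slučiak (2015, Lemma 1). Log-convexity is also central to the cooling schedules of Štefankovič et al. (2009). It is usually proved by differentiation or by the inequality of Cauchy or Hölder; see Hamoudi et al. (2026, Lemma 3.19) for a recent instance.

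We use instead the sign-change argument from the theory of monotone likelihood ratios (Karlin and Rubin, 1956; see also Khan, 1991). Thus neither the inequality in Lemma 1 nor the idea behind it is new. Our contribution is the resulting short treatment of Tao and Scott's theorems.

## 3. Minimum Prediction Sets

### 3.1. Tao and Scott's Stopping Conditions

We fix one trial and omit its index. Let $\Omega$ be the set of $2^n$ terms that the current example satisfies. For $P\in\Omega$, let $\varpi(P)=u(P)-v(P)$, where $u(P)$ and $v(P)$ count the promotions and demotions of $P$. Given $\beta>1$ and an integer $r\ge2$, put

$$
\alpha_i=\beta^{i-1},\qquad W_i=\sum_{P\in\Omega}\alpha_i^{\varpi(P)}\quad(1\le i\le r),\qquad W=W_r .
$$

Winnow with learning rate $\alpha_r$ and threshold $\theta>0$ predicts 1 exactly when $W\ge\theta$. Tao and Scott use $\beta=1+1/m$, where $m=u(P_e)+v(P_e)\ge1$ and $P_e$ is the empty term. They identify $\alpha_r$ with Winnow's learning rate (see Section 4.3).

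Let $\Psi=\{2,\dots,r\}$. Chain $i\in\Psi$ serves to estimate $q_i=W_i/W_{i-1}$. Since $W_1=2^n$,

$$
W=2^n q_2q_3\cdots q_r. \tag{$*$}
$$

Let $\rho^{\min}$ and $\rho^{\max}$ be any numbers such that $\rho^{\min}\le\varpi(P)\le\rho^{\max}$ for all $P\in\Omega$. Tao and Scott's theorems use the exact extremes, while their algorithm uses $-v(P_e)$ and $u(P_e)$. Our proof covers both choices. Their conditions on a set $\Psi'\subseteq\Psi$ are

$$
C\prod_{i\in\Psi'}q_i\left(\frac{\alpha_i}{\alpha_{i-1}}\right)^{-\rho^{\min}}\ge\theta,
\qquad C=2^n\prod_{i=2}^r\left(\frac{\alpha_i}{\alpha_{i-1}}\right)^{\rho^{\min}}, \tag{1}
$$

$$
D\prod_{i\in\Psi'}q_i\left(\frac{\alpha_i}{\alpha_{i-1}}\right)^{-\rho^{\max}}<\theta,
\qquad D=2^n\prod_{i=2}^r\left(\frac{\alpha_i}{\alpha_{i-1}}\right)^{\rho^{\max}}. \tag{2}
$$

A *minimum 1-prediction set* is a set of least size satisfying (1). A *minimum 0-prediction set* is a set of least size satisfying (2).

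### 3.2. Our Proof

Write $z_P=\beta^{\varpi(P)}$, $a=\beta^{\rho^{\min}}$ and $b=\beta^{\rho^{\max}}$. Then $0<a\le z_P\le b$ and $W_i=\sum_P z_P^{\,i-1}$.

**LEMMA 1.** $a\le q_2\le q_3\le\dots\le q_r\le b$.

*Proof.* For every $c$,

$$
W_i-cW_{i-1}=\sum_{P\in\Omega}z_P^{\,i-2}(z_P-c). \tag{3}
$$

No summand is negative when $c=a$ and none is positive when $c=b$, so $a\le q_i\le b$.

Now let $i<r$ and fix $c=q_i$, which makes the sum zero. Raising the exponent $i-2$ by one multiplies each summand by its $z_P$. This factor is greater than $c$ for the positive summands and less than $c$ for the negative ones. Hence $W_{i+1}-cW_i\ge c\cdot0=0$, that is, $q_{i+1}\ge q_i$. ∎

**THEOREM 2.** (Tao and Scott, 2004, Theorems 5 and 6) *In the setting of Section 3.1:*

(a) *If some set satisfies (1), then $W\ge\theta$. If some set satisfies (2), then $W<\theta$.*

(b) *If there is a minimum 1-prediction set of size $k$, then $\{r-k+1,\dots,r\}$ is one. If there is a minimum 0-prediction set of size $k$, then $\{2,\dots,k+1\}$ is one. (Both sets are empty when $k=0$.)*

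*Proof.* The left side of (1) equals $2^na^{\,r-1-|\Psi'|}\prod_{i\in\Psi'}q_i$. This is the product $(*)$ with $a$ in place of each $q_i$, $i\notin\Psi'$. The left side of (2) is the same with $b$ in place of $a$. By Lemma 1, the former is at most $W$ and the latter is at least $W$, which proves (a).

Among sets of size $k$, Lemma 1 also shows that the former is largest when the last $k$ ratios are kept, and the latter is smallest when the first $k$ are kept. This proves (b). ∎

### 3.3. Can the Ordering Be Avoided?

The ordering in Lemma 1 is no stronger than the theorem requires. Suppose that $q_i>q_r\ge a$ for some $i<r$, and set $\theta$ equal to the left side of (1) for $\Psi'=\{i\}$. Then $\{i\}$ satisfies (1) while $\emptyset$ and $\{r\}$ do not, contrary to (b). So (b), for all $\theta$ and $r$, implies that the ratios are ordered.

Every proof must therefore establish this ordering. Ours spends one termwise comparison on it, namely $z(z-c)\ge c(z-c)$. This is the nonnegativity of a square, which also underlies Cauchy's inequality. Used directly in (3), it requires no square roots and no products of sums, and the same identity supplies the bounds needed for (a).

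## 4. Other Consequences

### 4.1. The Number of Chains Saved

Every example satisfies $P_e$, so $-v(P_e)\le\varpi(P)\le u(P_e)$. Thus $\rho^{\max}-\rho^{\min}\le m$ for both of Tao and Scott's choices of bounds. If also $\beta\le1+1/m$, then $b/a\le(1+1/m)^m<e$.

**THEOREM 3.** *Suppose that $b/a<e$, and let $s=\min\{r-1,\lfloor|\ln(W/\theta)|\rfloor\}$. Then every $\Psi'\subseteq\Psi$ of size $r-1-s$ satisfies (1) if $W\ge\theta$, and satisfies (2) if $W<\theta$.*

*Proof.* If $s=0$, both left sides equal $W$. Otherwise, each of the $s$ replacements in $(*)$ changes the product by a factor of at most $b/a<e$. So if $W\ge\theta$, the left side of (1) exceeds $We^{-s}\ge\theta$. If $W<\theta$, the left side of (2) is less than $We^{s}\le\theta$. ∎

Tao and Scott's Theorem 7 bounds the minimum size by $r-1-\ln(1+\epsilon)$ when $W=(1+\epsilon)\theta\ge\theta$, and by $r-1+\ln(1-\epsilon)$ when $W=(1-\epsilon)\theta<\theta$. Theorem 3 gives these bounds rounded up to nonnegative integers, whichever chains are omitted.

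The rounding is necessary. Take one attribute with values in $\{1,2\}$, learning rate 2, initial weights 1 and $\theta>2$. A positive example with value 1 has weighted sum 2 and causes a promotion. A second example with value 2 then satisfies two terms, with $\varpi=1$ and $\varpi=0$. At this trial

$$
m=1,\quad \beta=2,\quad r=2,\quad C=2,\quad W=3,\quad D=4 .
$$

For $\theta=5/2$, only $\{2\}$ satisfies (1), but the unrounded bound is $1-\ln(6/5)<1$. For $\theta=7/2$, only $\{2\}$ satisfies (2), but the unrounded bound is $1+\ln(6/7)<1$.

### 4.2. Sampled Ratios

The algorithm uses $\hat q_i=1/X_i$ in place of $q_i$, where $X_i$ is the average of $1/z_P$ over the samples from chain $i$. Whatever the samples are, $a\le\hat q_i\le b$. The proofs of Theorems 2(a) and 3 used no other part of Lemma 1. Both therefore hold with $\hat q_i$ in place of $q_i$ and $\hat W=2^n\prod_i\hat q_i$ in place of $W$.

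In particular, a run that stops early returns the prediction that it would have returned if completed, even if the chains have not mixed. The estimates need not be ordered, so Theorem 2(b) concerns exact ratios, as does the original theorem.

### 4.3. Reaching a Given Learning Rate

For a learning rate $\alpha>1$, Tao and Scott take the least $r$ with $(1+1/m)^{r-1}\ge\alpha$. Theorem 2(b) does not involve $\alpha$, so it holds for their sequence whether or not $\alpha_r=\alpha$. For $W$ to be Winnow's own sum, equality is needed. It can be arranged by taking $\beta=\alpha^{1/(r-1)}\le1+1/m$, an adjustment that we recall from Chawla et al. (2004). Lemma 1 and Theorems 2 and 3 all apply to this $\beta$.

Shortening only the last step would make Theorem 2(b) false. Take the two examples of Section 4.1 with $\alpha=\theta=3$, and use the rates $1,2,3$. Then $(W_1,W_2,W_3)=(2,3,4)$ and $\rho^{\min}=0$. The left side of (1) is $2$ for $\emptyset$, $3$ for $\{2\}$ and $8/3$ for $\{3\}$. So the only minimum 1-prediction set consists of the first chain.

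## 5. Conclusions and Future Work

We proved Tao and Scott's minimum prediction set theorem by evaluating (3) at $c=a$, $c=b$ and $c=q_i$. The first two values give the correctness of early stopping and the rounded size bound. The third gives the best order of the chains for exact ratios along a geometric sequence of rates. We have not addressed which order minimizes the expected running time when the ratios are sampled and the chains mix at different speeds.
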